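# Computing Parity with Optimal Size Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward neural network can trade depth for size, and parity is the standard function on which this trade is measured. We use a variational argument and discrepancy theory to determine the trade-off, up to an absolute constant, at every depth greater than two. For $2\le d\le \ln n$, every depth-$(d+1)$ threshold circuit for the parity of $n$ variables has $\Omega(dn^{1/d})$ gates, whatever its real weights. This matches the construction of Siu, Roychowdhury and Kailath, whose lower bound lost a factor $\log^2 n$ and required polynomially bounded weights. The same lower bound holds for networks of piecewise linear elements, such as rectified linear units, with no assumption on the weights or on the separation at the output.

# 1 Introduction

With $d$ hidden layers, $O(dn^{1/d})$ threshold elements suffice to compute the parity of $n$ bits [13]. Two methods have been used to show that not many fewer will do. Rational approximation gives the right exponent, but it loses logarithmic factors and needs a bound on the weights. Restriction arguments allow arbitrary weights, but beyond depth two they have given smaller exponents.

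We give a restriction argument that loses only a constant factor. It applies whenever $d\ge2$, and it covers threshold elements and all other piecewise linear elements. In particular, the optimal size of a depth-3 threshold circuit for parity is $\Theta(\sqrt n)$.

## 1.1 Background, Related Work and Definitions

Paturi and Saks [10] introduced rational approximation for depth-2 circuits. Siu, Roychowdhury and Kailath [13] extended it to larger depth and to continuous elements. Li, Reichman, Williams and Wu [7] have since obtained average-case bounds for sigmoidal networks with polynomial weights. The table lists size lower bounds for parity at depth $d+1$.

| Source | Elements | Weights | Lower bound |
|---|---|---|---|
| Siu, Roychowdhury, Kailath [13] | threshold | polynomial | $\Omega(dn^{1/d}/\log^2n)$ |
| Siu, Roychowdhury, Kailath [13] | rationally approximable, with output separation | polynomial | $\Omega(dn^{1/d-\epsilon})$ |
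| Impagliazzo, Paturi, Saks [4] | threshold | arbitrary | $\Omega(n^{1/(2d)})$ |
| Zhou, Li [18] | threshold | arbitrary | $\widetilde\Omega(n^{2/(3d-1)})$ |
| This paper, $d\ge2$ | threshold or piecewise linear | arbitrary | $\Omega(dn^{1/d})$ |

The case $d=1$ is tied to the number of hyperplanes needed to slice all edges of the cube. After work of O'Neil [9], Yehuda and Yehudayoff [17], Klein [6], and Sauermann and Xu [12], Xie [16] proved that $n^{1-o(1)}$ are needed. Wang and Zhang improved this to $\Omega(n/\log n)$, as reported in [18]. A linear bound is conjectured. We neither prove nor use that conjecture.

Boolean functions are maps $\{1,-1\}^n\to\{1,-1\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a set $T$ of coordinates, $u_T$ is the restriction of a vector $u$, and $A_T$ consists of the columns $A_j$, $j\in T$, of a matrix $A$.

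**Definition 1** A *threshold circuit* of depth $d+1$ has $d$ hidden layers and an output gate. Each gate takes the sign of an affine function, with arbitrary real coefficients, of the inputs and of all gates in earlier layers. The *size* is the number of gates. □

**Definition 2** An *$m$-subcube* is obtained by fixing all but $m$ variables. A *halfspace* is a set of vertices $\{x:\ell(x)>0\}$ with $\ell$ affine. It *cuts* a subcube if it contains some but not all of its vertices. Given a family of halfspaces, each way of prescribing membership in all of them defines a *cell*, which may be empty. □

**Remark 1** Since the cube is finite, sets $\{\ell\ge0\}$ are also halfspaces. After a small perturbation, we always assume that $\ell$ vanishes at no vertex and that none of its weights is zero. □

**Definition 3** Let $\nu(x)$ be the number of entries of $x$ equal to $-1$, and put $P_m(x)=(-1)^{\lfloor \nu(x)/m\rfloor}$. Then $P_1$ is PARITY and $P_2$ is the Complete Quadratic function CQ of [13]. The function $P_m$ is nonconstant on every $m$-subcube. □

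**Definition 4** A *$d$-round scheme* with widths $k_1,\dots,k_d$ tests, in round $l$, whether the input lies in each of $k_l$ halfspaces. These halfspaces may depend arbitrarily on the answers in earlier rounds. The output is the result of one further halfspace test, which may depend on all the answers. The *cost* is $k_1+\dots+k_d$. □

# 2 Results for Threshold Circuits

We make the layers constant one after another by passing to subcubes. For a tight bound, a layer of $k$ gates must reduce the dimension by a factor of only $O(k)$. We prove this whenever the remaining dimension is at least $k$, which handles every hidden layer but the last.

For the last hidden layer, the same statement would imply the slicing conjecture. We therefore treat the last two hidden layers together. We keep a whole cell of the first of them, and construct in it a random subcube that any given halfspace is unlikely to cut.

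We begin with the upper bound, which is the telescoping construction used in [13].

**Theorem 1** For $d\ge1$ and $m\le n$, the function $P_m$ has a depth-$(d+1)$ threshold circuit of size $O(d(n/m)^{1/d})$. □

*Proof.* Let $b$ be the least even integer with $b^d>n/m$. Let $e_1,\dots,e_d$ be the base-$b$ digits of $\lfloor\nu(x)/m\rfloor$, most significant first. For $a=1,\dots,b-1$, layer $l$ tests whether
$$\nu(x)-m\sum_{i<l}e_ib^{d-i}\ \ge\ a\,m\,b^{d-l}.$$
These gates give $e_l$ in unary, so every function of $e_l$ is an affine function of their outputs. Finally, $P_m=(-1)^{e_d}$. □

**Theorem 2** There is an absolute constant $c>0$ with the following property. Let $f$ be nonconstant on every $m$-subcube, and let $2\le d\le\ln(n/m)$. Then every depth-$(d+1)$ threshold circuit computing $f$ has size at least
$$c\,d\,(n/m)^{1/d}.$$
In this range the optimal size is thus $\Theta(d(n/m)^{1/d})$ for $P_m$, and $\Theta(dn^{1/d})$ for PARITY and CQ. □

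Once the earlier layers of a circuit have been evaluated, each gate in the next layer is a halfspace test on the input. Theorem 2 is therefore a special case of the following.

**Theorem 3** Under the hypotheses of Theorem 2, every $d$-round scheme computing $f$ has cost at least $c\,d\,(n/m)^{1/d}$. □

Besides the inequalities of Chebyshev and Hoeffding, the proof uses three known results.

**(F1) Rounding.** Any vectors of Euclidean norm at most $1$ have a signed sum of maximum norm at most $36$. This is the Komlós conjecture, proved by Guo, Fang and Lu [3]; we quote the elementary version of Karingula and Lovett [5, Theorem 1.2]. Linear discrepancy is at most twice hereditary discrepancy [8]. Hence, if all columns of $A$ have norm at most $\epsilon$, then every $y\in[-1,1]^N$ has a rounding $x\in\{1,-1\}^N$ with $\|A(x-y)\|_\infty\le72\epsilon$.

**(F2) Matrix Chernoff bound** [15]. Let $X_j$ be independent positive semidefinite $k\times k$ matrices of norm at most $R$. If $\theta\ge6\|\sum_j \mathbf E X_j\|$, then $\Pr[\|\sum_j X_j\|\ge\theta]\le k2^{-\theta/R}$.

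**(F3) Prékopa's theorem** [11]. Integrating a log-concave function over some of its variables gives a log-concave function of the others.

We make no attempt to optimize constants.

## 2.1 A Point Far from All Hyperplanes

The first lemma is a relative of the plank theorems of Bang [2] and Ball [1]. Xie [16] also obtains a matrix inequality from the second derivative of a potential that is sharply curved near the hyperplanes. Here distances are measured within the face of the cube that contains the point, so a single maximization selects both the face and the point.

**Lemma 1** Given $k\ge1$ halfspaces, there is $y\in[-1,1]^n$ with $\|y\|^2\le n/8$ for which the following holds. Let $S=\{j:|y_j|<1\}$. There are a cell $\mathcal C$ and a matrix $A$, with $k$ rows and with columns indexed by $S$, such that
$$\|A\|\le\epsilon:=84k/\sqrt n,$$
and $\mathcal C$ contains every vertex $x$ that agrees with $y$ outside $S$ and satisfies $\|A(x-y)_S\|_\infty<1$. □

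*Proof.* Let the halfspaces be $\{\ell_i>0\}$, with weight vectors $v_i$. Put $\rho=1/(84k)$ and
$$\psi(t)=\int_0^t\frac{\arctan(z/\rho)}{1+z^2}\,dz .$$
This function is even and nondecreasing in $|t|$, and $0\le\psi\le\pi^2/4<5/2$. Moreover,
$$\psi''(t)=\frac{\rho}{(\rho^2+t^2)(1+t^2)}-\frac{2t\arctan(t/\rho)}{(1+t^2)^2}\ \ge\ \frac{\rho}{\rho^2+t^2}-\rho-\frac\pi2\ \ge\ \frac{\rho}{\rho^2+t^2}-2. \tag{1}$$

Consider the compact set of all $y\in[-1,1]^n$ with $\|y\|^2\le n/2$. On it the set $S(y)=\{j:|y_j|<1\}$ is nonempty, so by Remark 1 we may define
$$t_i(y)=\frac{\ell_i(y)}{\sqrt n\,\|(v_i)_{S(y)}\|},\qquad \Psi(y)=\sum_{i=1}^k\psi(t_i(y))-\frac{20k}{n}\|y\|^2 .$$
For $y'$ close enough to $y$ we have $S(y')\supseteq S(y)$. Hence $\limsup_{y'\to y}|t_i(y')|\le|t_i(y)|$. So $\Psi$ is upper semicontinuous and attains its maximum at some $y$. From $\Psi(y)\ge\Psi(0)\ge0$ we get $\|y\|^2\le n/8$.

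Write $S=S(y)$, $t_i=t_i(y)$ and $\hat v_i=(v_i)_S/\|(v_i)_S\|$. A small displacement along a unit vector $u\in\mathbf R^S$ is feasible and leaves $S$ unchanged. The second derivative of $\Psi$ along $u$ is therefore nonpositive, that is, $\sum_i\psi''(t_i)\langle\hat v_i,u\rangle^2\le40k$. With (1) this gives
$$\sum_{i=1}^k\frac{\rho}{\rho^2+t_i^2}\langle\hat v_i,u\rangle^2\le42k=\frac1{2\rho}. \tag{2}$$
Taking $u=\hat v_i$ shows that $|t_i|\ge\rho$. Thus $\rho^2+t_i^2\le2t_i^2$, and (2) yields $\sum_i\langle\hat v_i,u\rangle^2/t_i^2\le\rho^{-2}$.

Let row $i$ of $A$ be $(v_i)_S/\ell_i(y)=\hat v_i/(\sqrt n\,t_i)$. Then $\|A\|\le1/(\rho\sqrt n)=\epsilon$. If $x$ agrees with $y$ outside $S$, then
$$\ell_i(x)/\ell_i(y)=1+\big(A(x-y)_S\big)_i .$$
So we may take for $\mathcal C$ the cell on which each $\ell_i$ has the sign of $\ell_i(y)$. □

## 2.2 Eliminating One Layer

Put $D=10^9$. If $n\ge Dk^2$, then $\epsilon\le1/300$ in Lemma 1, and the rounding error in (F1) is less than $1/4$. We also note that, by Chebyshev's inequality, a binomial variable with mean at least $10m$ is smaller than $m$ with probability at most $1/8$.

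**Lemma 2** If $n\ge Dk\max(k,m)$, then any $k$ halfspaces have a cell that contains an $m$-subcube. □

*Proof.* Apply Lemma 1, and note that $|S|\ge7n/8$. Form $J\subseteq S$ by including each coordinate independently with probability $p=1/(1000k)$. Then $\mathbf E|J|\ge10m$.

Let $Z_i=\sum_{j\in J}|A_{ij}|$. Each row of $A$ has norm at most $\epsilon$, so
$$\mathbf EZ_i\le p\epsilon\sqrt n<0.1,\qquad \sum_i\operatorname{Var}Z_i\le pk\epsilon^2\le\epsilon^2 .$$
Hence $\Pr[\max_iZ_i>0.2]\le100\epsilon^2<1/2$. We can therefore fix $J$ with $|J|\ge m$ and $Z_i\le0.2$ for all $i$.

Set $x_j=y_j$ outside $S$, and round the coordinates in $S\setminus J$ by (F1). Every assignment to $J$ then gives $\|A(x-y)_S\|_\infty\le1/4+2\cdot0.2<1$. □

## 2.3 Eliminating the Last Two Layers

We need a random vector that stays within given slabs and whose law changes little under translation. Densities of small Fisher information serve a similar purpose in the discrepancy arguments of Smirnov and Vershynin [14] and of [3].

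**Lemma 3** For every $k\times r$ matrix $M$ and every $\sigma>0$, there is a random vector $g\in\mathbf R^r$ such that:

(a) $\|Mg\|_\infty<1$;

(b) $\Pr[|\langle b,g\rangle|\ge\lambda]\le2\exp\big(-\lambda^2/(2\sigma^2\|b\|^2)\big)$ for all $b\ne0$ and $\lambda>0$;

(c) for every $u\in\mathbf R^r$ and every measurable $H:\mathbf R^r\to[0,1]$,
$$\mathbf E[H(g+u)-H(g-u)]\le\big(\|u\|^2/\sigma^2+\pi^2\|Mu\|^2\big)^{1/2}.\qquad\square$$

*Proof.* Discard the zero rows of $M$. Let $\phi(t)=\cos^2(\pi t/2)$ for $|t|<1$, and $\phi(t)=0$ otherwise. Give $g$ the density
$$F(g)\ \propto\ e^{-\|g\|^2/(2\sigma^2)}\prod_i\phi((Mg)_i).$$
Then (a) holds.

Suppose $F(g)=\alpha(\langle b,g\rangle)F_0(g)$, where $\alpha\ge0$ is even and integrable and $F_0$ is even and log-concave. By (F3), the density of $\langle b,g\rangle$ is $\alpha(t)$ times an even log-concave function, which is nonincreasing in $|t|$. Oppositely monotone functions of $|t|$ have nonpositive covariance. So, for every nonnegative nondecreasing function $h$ of $|t|$,
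$$\mathbf E\,h(\langle b,g\rangle)\le\int h\alpha\Big/\int\alpha. \tag{3}$$
Taking $\alpha(t)=\exp(-t^2/(2\sigma^2\|b\|^2))$ reduces (b) to the Gaussian tail bound. Taking $b$ to be row $i$ of $M$, with $\alpha=\phi$ and $h=1/\phi$ on $(-1,1)$, gives $\mathbf E[1/\phi((Mg)_i)]\le2$.

The density $F$ has a Lipschitz gradient, and its first two derivatives decay rapidly. Hence $\int\partial_u^2F=0$. Since $-(\log\phi)''=\pi^2/(2\phi)$ on $(-1,1)$, it follows that
$$\int_{F>0}\frac{(\partial_uF)^2}{F}=\mathbf E[-\partial_u^2\log F]=\frac{\|u\|^2}{\sigma^2}+\frac{\pi^2}{2}\sum_i(Mu)_i^2\,\mathbf E\frac1{\phi((Mg)_i)}\le\frac{\|u\|^2}{\sigma^2}+\pi^2\|Mu\|^2 .$$
The total variation distance between $g+u$ and $g-u$ is at most $\int|\partial_uF|$. The Cauchy–Schwarz inequality now gives (c). □

The next proof chooses a random center and then rounds it independently, as in [6, 17]. The center is drawn from Lemma 3, so that it remains in the cell. It moves along the *signs* of the weights of the last layer, so their magnitudes play no role.

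**Lemma 4** There is an absolute constant $C$ such that, if $n\ge Ck^2m$, then any $k$ halfspaces have a cell $\mathcal C$ with the following property. For any $k$ further halfspaces, $\mathcal C$ contains an $m$-subcube that none of them cuts. □

*Proof.* Let $k_0$ be a sufficiently large absolute integer, and put $C=D^2k_0$.

Suppose first that $m\ge k$ or $k\le k_0$. Then $m'=\max(k,m)\le k_0m$. Lemma 2 gives a cell containing a subcube of dimension $Dkm'$. A second application, inside that subcube, handles the further halfspaces.

Now suppose $m<k$ and $k>k_0$. By fixing surplus variables, we may assume $n=Dk^2m\le Dk^3$. Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in all other data.

Take $y,S,A,\epsilon$ and $\mathcal C$ from Lemma 1, applied to the first family. Let $h_1,\dots,h_k$ be the indicator functions of the further halfspaces, and let $s_i\in\{1,-1\}^n$ list the signs of the weights of $h_i$. Let $B$ be a matrix whose columns form an orthonormal basis of the span of the $s_i$, and let $b_j$ be its $j$th row. Then $s_i=Bu_i$ with $\|u_i\|^2=n$.

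*Step 1: a smaller face.* We have $\|y\|^2\le n/8$, $\sum_j\|b_j\|^2\le k$ and $\sum_{j\in S}\|A_j\|^2\le k\epsilon^2$. So at least $n/4$ coordinates $j$ satisfy all of
$$|y_j|\le\tfrac12,\qquad\|b_j\|^2\le8k/n,\qquad\|A_j\|^2\le8k\epsilon^2/n .$$
Put each of these coordinates in $T$ independently with probability $\tau=k^{-1/3}$. Apply (F2) to $X_j=\mathbf 1_{j\in T}A_jA_j^{\mathsf T}$, with $\theta=6\tau\epsilon^2$ and $R=8k\epsilon^2/n$. Here $\theta/R\ge k^{2/3}$. Together with Chebyshev's inequality for $|T|$, this shows that with probability $1-o(1)$,
$$\|A_T\|^2\le6\tau\epsilon^2,\qquad \tau n/8\le|T|\le2\tau n. \tag{4}$$
Fix such a $T$. Every $s\in\{1,-1\}^T$ then satisfies
$$\|A_Ts\|\le\sqrt{12}\,\tau\epsilon\sqrt n\le300\,\tau k. \tag{5}$$

Set $x_j=y_j$ outside $S$, and round the coordinates in $S\setminus T$ by (F1). We now work in the remaining cube $\{1,-1\}^T$, and restrict $y$, the $s_i$, the $h_i$ and the set of rows of $B$ to it. The identity $s_i=Bu_i$ persists. A vertex $x$ of this cube lies in $\mathcal C$ whenever
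$$\|A_T(x-y)\|_\infty\le\tfrac12. \tag{6}$$

*Step 2: a random subcube.* Draw $g$ from Lemma 3 with $M=4A_TB$ and $\sigma=\sqrt n/(\tau k)$, and put $w=y+Bg$. By (a),
$$\|A_T(w-y)\|_\infty<\tfrac14. \tag{7}$$
Call $g$ *good* if $\|w\|_\infty\le3/4$. For $j\in T$ we have $\sigma^2\|b_j\|^2\le8k^{-1/3}$. By (b), $g$ fails to be good with probability at most $2n\exp(-k^{1/3}/256)=o(1)$.

Let $q=80m/(\tau n)$, so that $q\le1/4$ and
$$q\tau k=\frac{80}{Dk}. \tag{8}$$
Given a good $g$, form a subcube $Q$ by treating the coordinates $j\in T$ independently. Leave $j$ free with probability $q$, and fix it to $\pm1$ with probability $(1-q\pm w_j)/2$. Since $q|T|\ge10m$, the dimension of $Q$ is less than $m$ with probability at most $1/8$.

For $s\in\{1,-1\}^T$, let $Q(s)$ be the vertex of $Q$ whose free coordinates agree with $s$. Given $g$, this vertex has independent coordinates and mean $w+qs$. A linear form with sign pattern $s$ attains its maximum over $Q$ at $Q(s)$ and its minimum at $Q(-s)$.

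*Step 3: the subcube lies in the cell.* Let $a$ be a row of $A_T$ or of $-A_T$, with sign pattern $s$. Then
$$\max_{x\in Q}\langle a,x-w\rangle=\langle a,Q(s)-w\rangle .$$
Given a good $g$, the mean of this quantity is $q\langle a,s\rangle\le300q\tau k\le1/8$, by (5) and (8). Also $\|a\|^2\le\tau$ by (4). By Hoeffding's inequality, the quantity exceeds $1/4$ with probability at most $\exp(-k^{1/3}/128)$.

There are $2k$ choices of $a$. So, except with probability $o(1)$, every $x\in Q$ has $\|A_T(x-w)\|_\infty\le1/4$. In that case (7) and (6) give $Q\subseteq\mathcal C$.

*Step 4: the subcube is not cut.* For $z\in\mathbf R^T$, let $H_i(z)$ be the expectation of $h_i$ on independent bits whose means are the $z_j$, truncated to $[-1,1]$. Since $h_i$ is nondecreasing in each $(s_i)_jx_j$, the difference $H_i(z+qs_i)-H_i(z-qs_i)$ is nonnegative for every $z$. Given a good $g$, the probability that the $i$th halfspace cuts $Q$ is
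$$\mathbf E\big[h_i(Q(s_i))-h_i(Q(-s_i))\,\big|\,g\big]=H_i(w+qs_i)-H_i(w-qs_i).$$
Now $w\pm qs_i=y+B(g\pm qu_i)$. By nonnegativity we may average over all $g$, good or not. Lemma 3(c), (5) and (8) then bound the probability that $g$ is good and the $i$th halfspace cuts $Q$ by
$$q\big(n/\sigma^2+16\pi^2\|A_Ts_i\|^2\big)^{1/2}\le(1+1200\pi)\,q\tau k\le\frac1{1000k}.$$

Summing over $i$, we find that all the failure probabilities add up to at most $1/8+1/1000+o(1)$. This is less than $1$ when $k_0$ is large. Hence some $Q$ has dimension at least $m$, lies in $\mathcal C$, and is cut by none of the further halfspaces. □

## 2.4 Proof of Theorem 3

A single halfspace leaves uncut some $m$-subcube of any given $2m$-subcube. To see this, restrict its affine function to the $2m$-subcube. Fix the $m$ variables whose weights are largest in absolute value so that their contributions have the sign of the constant term (positive if that term is zero). The other $m$ variables cannot reverse this sign.

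Consider a $d$-round scheme for $f$, of cost $K$. Since $n\ge2m$, the observation above shows that $K\ge1$. Put $\kappa=\lceil K/d\rceil$, and add dummy tests to bring each width smaller than $\kappa$ up to $\kappa$. Write the new widths as $k_l=r_l\kappa$. Then $r_l\ge1$ and $\sum_l r_l\le2d$, so $\prod_l r_l\le2^d$.

With $C\ge D$ from Lemma 4, define
$$n_{d-2}=2mC\max(k_{d-1},k_d)^2,\qquad n_{l-1}=Ck_l\max(k_l,n_l)\quad(l=d-2,\dots,1).$$
Since $n_l\ge\kappa$, we have $n_{l-1}\le C\kappa r_l^2\,n_l$. Therefore
$$n_0\le2mC^{d-1}\kappa^d\prod_{l=1}^d r_l^2\le m(4C\kappa)^d .$$

Suppose $n\ge n_0$. For $l=1,\dots,d-2$ in turn, Lemma 2 gives an $n_l$-subcube on which the answers in the first $l$ rounds are constant. Inside the $n_{d-2}$-subcube, apply Lemma 4 to the tests of round $d-1$, with $k=\max(k_{d-1},k_d)$ and with $2m$ in place of $m$. The resulting cell fixes the answers in round $d-1$, and so determines the tests of round $d$.

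Lemma 4 then supplies a $2m$-subcube on which the answers in all $d$ rounds are constant. There the output is a single halfspace test, so it is constant on an $m$-subcube. This contradicts the hypothesis on $f$. Hence
$$\lceil K/d\rceil>\frac{(n/m)^{1/d}}{4C}. \tag{9}$$

It remains to remove the ceiling. At most $\min(d,K)$ rounds of the original scheme are nonempty, so it is also a $d'$-round scheme with $d'=\max(2,\min(d,K))$. Since $d'\le2K$, we have $\lceil K/d'\rceil\le2K/d'$. Applying (9) with $d'$ in place of $d$ gives
$$K>\frac{d'(n/m)^{1/d'}}{8C}\ge\frac{d\,(n/m)^{1/d}}{8C}.$$
The last step uses $d'\le d$ and the fact that $z(n/m)^{1/z}$ decreases for $0<z\le\ln(n/m)$. This proves Theorems 3 and 2 with $c=1/(8C)$. □

**Remark 2** The minimum of $z(n/m)^{1/z}$ over $z>0$ is $e\ln(n/m)$. Thus for $d>\ln(n/m)\ge2$ the same proof gives size $\Omega(\log(n/m))$, which Theorem 1 also matches. □

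# 3 Results for $\gamma$-Networks

A $\gamma$ element applies a real function $\gamma$ to an affine combination of its inputs. For such networks, the bound $\Omega(dn^{1/d-\epsilon})$ of [13] assumes polynomially bounded weights and an inverse polynomial separation at the output. Without these assumptions, one element can pass arbitrarily many bits to the next layer. We show that for piecewise linear elements this saves at most a constant factor in size.

**Definition 5** A function $\gamma$ is *piecewise linear with $p$ breakpoints* if $\mathbf R$ can be partitioned into $p+1$ intervals on each of which $\gamma$ is affine. Continuity is not required.

A *piecewise linear network* has hidden elements of this kind, not necessarily alike, and an output element with any monotone $\gamma$. Its weights are arbitrary reals, and connections may skip layers. It *computes* $f$ if, for some real $\theta$, its output is at least $\theta$ exactly when $f(x)=1$. □

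**Lemma 5** A piecewise linear network of depth $d+1$, whose hidden elements have $K$ breakpoints in total, is simulated by a $d$-round scheme of cost $K$. □

*Proof.* We maintain the following property. After round $l$, each element in the first $l$ layers agrees with a known affine function of $x$ on all inputs consistent with the answers so far.

Given this property, the argument of each element in layer $l+1$ is a known affine function of $x$. One halfspace test per breakpoint identifies the interval containing that argument. These tests form round $l+1$ and restore the property.

After round $d$, the argument of the output element is a known affine function. Since that element is monotone, comparing its value with $\theta$ is one halfspace test. □

Combining Lemma 5 with Theorem 3 gives the general form of our result.

**Theorem 4** Let $f$ be nonconstant on every $m$-subcube, and let $2\le d\le\ln(n/m)$. In any piecewise linear network of depth $d+1$ computing $f$, the hidden elements have at least $c\,d\,(n/m)^{1/d}$ breakpoints in total. In particular, a network for PARITY with at most $p$ breakpoints per hidden element has size at least
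$$\frac cp\,d\,n^{1/d}.\qquad\square$$

On a finite set of inputs, a threshold gate can be replaced by one saturated linear element or by two rectified linear elements. By Theorem 1, the optimal size for PARITY is therefore $\Theta(dn^{1/d})$ for both kinds of network.

**Remark 3** Two cases treated in [13] are not settled here. One is depth two, where a logarithmic gap remains for threshold circuits. The other is that of smooth hidden elements such as the logistic sigmoid, to which Lemma 5 does not apply.
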